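\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The optimal rate of asymptotic regularity\\ for the multi-parameters Proximal Point Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
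\maketitle

\begin{abstract}
We determine the rate of asymptotic regularity of the multi-parameters proximal point algorithm under the hypotheses of the convergence theorem of Wang and Cui. In this generality, Dinis and Pinto had obtained bounds only for the metastable form of the property. We give an explicit uniform rate and prove that it is optimal, including the leading constant in the exponent. For anchoring weights $(n+2)^{-\alpha}$, $0<\alpha\le1$, and relaxation parameters in $[\theta,1]$, the worst-case residual after $n$ steps is $\exp(-\sqrt{\alpha\beta\ln n})$ up to powers of $\ln n$, where $\beta=-\ln(1-\theta)$. In particular, there is no polynomial rate. The same formula, with $\alpha=1$, gives the worst case for the last iterate of the classical under-relaxed proximal point algorithm.
\end{abstract}

\section{Introduction}

In this paper we determine how fast the residuals of the multi-parameters proximal point algorithm tend to zero, assuming only the conditions under which Fenghui Wang and Huanhuan Cui proved its strong convergence.

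The \emph{proximal point algorithm} looks for a zero of a maximal monotone operator on a Hilbert space by applying its resolvents $J_{c_0},J_{c_1},\dots$ in turn. Rockafellar \cite{R76} proved weak convergence for all step sizes $c_n$ bounded away from zero. Eckstein and Bertsekas \cite{EB92} extended this to the relaxed iteration
\begin{equation}\label{RPPA}\tag{\textsf{RPPA}}
y_{n+1}=(1-\theta_n)y_n+\theta_nJ_{c_n}(y_n),
\end{equation}
with $(\theta_n)$ in a compact subset of $(0,2)$. Strong convergence may fail \cite{G91}. It is restored by adding an anchor $u$, as in the Halpern-type algorithm of Kamimura and Takahashi \cite{KT00} and Xu \cite{X02}. Yao and Noor \cite{YN08} combined relaxation and anchoring in the \emph{multi-parameters proximal point algorithm}
\begin{equation}\label{mPPA}\tag{\textsf{mPPA}}
z_{n+1}=\lambda_nu+\gamma_nz_n+\delta_nJ_{c_n}(z_n)+e_n,\qquad \lambda_n+\gamma_n+\delta_n=1.
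\end{equation}
Wang and Cui \cite{WC12} proved that \eqref{mPPA} converges strongly under conditions which place no upper bound on the step sizes and no restriction on how the parameters vary from one step to the next.

For iterations of this kind there is in general no computable rate of convergence (cf.\ \cite{N15}). The usual measure of their complexity is a \emph{rate of asymptotic regularity}, i.e.\ a function $\Delta$ such that, for a fixed resolvent $J$,
\begin{equation}\label{rate}
\forall k\in\N\,\forall n\ge\Delta(k)\left(\norm{J(z_n)-z_n}\le\frac1{k+1}\right).
\end{equation}
Such rates were obtained for the Halpern-type algorithm by Leu\c stean and Pinto \cite{LP21} and by Cheval and Leu\c stean \cite{CL23}, and for a three-weight iteration of a single mapping by Dumitru and Leu\c stean \cite{DL26}. These results use the closeness of consecutive parameters. Without such an assumption, the analyses of Kohlenbach \cite{K20} and Sipo\c s \cite{S21} give rates of metastability. For Wang and Cui's theorem, Dinis and Pinto \cite{DP} obtained a rate of metastability for $(z_n)$, and a bound on $n$ in the metastable form of \eqref{rate},
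\begin{equation}\label{meta}
\forall k\in\N\,\forall f:\N\to\N\,\exists n\,\forall i\in[n,f(n)]\left(\norm{J(z_i)-z_i}\le\frac1{k+1}\right).
\end{equation}
A bound for \eqref{meta} gives no guarantee at any prescribed iterate. It leaves open whether \eqref{rate} holds with a function $\Delta$ independent of the operator.

We show that it does, and we find the optimal growth of $\Delta$. Suppose that $c_n\ge1$ and $\delta_n/(\gamma_n+\delta_n)\ge\theta$, where $\theta\in(0,1)$, and put $\beta:=-\ln(1-\theta)$. For the standard weights $\lambda_n=(n+2)^{-\alpha}$, $\alpha\in(0,1]$, and without errors, our rate satisfies
\begin{equation}\label{growth}
\ln\Delta(k)=\frac{(\ln k)^2}{\alpha\beta}+O(\ln k\,\ln\ln k).
\end{equation}
The leading term cannot be lowered. Indeed, over all such iterations with $u$ and $z_0$ within distance $1$ of a common zero,
\begin{equation}\label{worst}
\sup\norm{J_1(z_n)-z_n}=\exp\left(-\sqrt{\alpha\beta\ln n}+O(\ln\ln n)\right).
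\end{equation}
Moreover, a single operator with a single sequence of parameters is this slow for infinitely many $n$.

The result also settles the corresponding question for \eqref{RPPA} with $c_n\ge1$. If $\theta_n\equiv1$, the worst-case residual of the last iterate has order $n^{-1/2}$, by Br\'ezis and Lions \cite{BL78} and Gu and Yang \cite{GY20}. For every constant relaxation $\theta<1$ we show that it is given by \eqref{worst} with $\alpha=1$, and so it decays more slowly than any power of $n$. To our knowledge, both the upper and the lower bound are new in this case too.

Our proofs are direct and use no proof theory. They build on several known ideas. We measure regularity by a $K$-functional, as in D.~Br\'ezis's interpolation theory for monotone operators \cite{DB73}. We compare a discrete step with the exact flow, following Kobayashi \cite{Ko75} (see also \cite{PS10}), and the way in which this yields information on the last iterate is akin to the suffix argument of Shamir and Zhang \cite{SZ13}. Convex combinations of points of the graph are handled by the transportation formula and the Br{\o}ndsted--Rockafellar argument of \cite{BSS99}. For the lower bound we prescribe finitely many points of the graph, as in performance estimation \cite{GY20,RTBG20}, and we put the anchor in resonance with a rotation, as in a counterexample of Cominetti, Peypouquet and Sorin \cite{CPS08}. The new ingredients are an induction over scales (Proposition~\ref{upper}) and a construction in which each long step makes the remaining motion much faster (Proposition~\ref{cascade}).

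Section~\ref{prelim} contains the background, three estimates for a single step and an outline of the argument. In Section~\ref{analysis} we state the main theorems, derive their consequences, and then prove the upper and the lower bound. Section~\ref{final} discusses the limits of the results.

\section{Preliminaries}\label{prelim}

\subsection{Background on monotone operators}

Let $H$ be a real Hilbert space. A set $G\subseteq H\times H$ is \emph{monotone} if $\ip{x-x'}{v-v'}\ge0$ for all $(x,v),(x',v')\in G$. We identify operators with their graphs. Throughout, $\A$ is a maximal monotone operator with $S:=\A^{-1}(0)\neq\emptyset$, and $J_c:=(I+c\A)^{-1}$ for $c>0$.

We use the following standard facts \cite{BC17}. Every monotone set is contained in a maximal monotone operator, and every continuous monotone map $H\to H$ is maximal monotone. A monotone operator $\A$ is maximal if and only if $I+\A$ is onto. The maps $J_c$ and $I-J_c$ are everywhere defined and nonexpansive, and
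\begin{equation}\label{resolvent}
J_c(y)=x\quad\Longleftrightarrow\quad y=x+cv\ \text{ for some } v\in\A x.
\end{equation}
For $t\in(0,1]$, the map $T_{t,c}:=(1-t)I+tJ_c$ is nonexpansive and fixes every point of $S$. If $\A z\ne\emptyset$, then $\A^\circ z$ denotes its element of least norm.

\begin{lemma}[{\cite[Th\'eor\`eme 3.1]{B73}}]\label{flow}
For every $z\in\operatorname{dom}\A$ there is a Lipschitz curve $w:[0,\infty)\to\operatorname{dom}\A$ such that $w(0)=z$, $w'(s)=-\A^\circ w(s)$ for almost every $s$, and $s\mapsto\norm{\A^\circ w(s)}$ is nonincreasing.
\end{lemma}

In \eqref{mPPA} we take $u,z_0,e_n\in H$, $c_n>0$, $\lambda_n,\gamma_n\in[0,1)$ and $\delta_n\in(0,1]$. With
\[
\theta_n:=\frac{\delta_n}{\gamma_n+\delta_n}\in[\delta_n,1]\qquad\text{and}\qquad T_n:=T_{\theta_n,c_n},
\]
the iteration reads $z_{n+1}=\lambda_nu+(1-\lambda_n)T_n(z_n)+e_n$. We allow $\lambda_n=0$ in order to include \eqref{RPPA} with $\theta_n\le1$.

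\begin{theorem}[{\cite[Theorem 1]{WC12}}]\label{WC}
Assume that $\lambda_n>0$, $\lambda_n\to0$, $\sum\lambda_n=\infty$, $\liminf c_n>0$ and $\liminf\delta_n>0$. If $\sum\norm{e_n}<\infty$ or $\norm{e_n}/\lambda_n\to0$, then \eqref{mPPA} converges strongly to the projection of $u$ onto $S$.
\end{theorem}

\begin{remark}\label{scaling}
Replacing $\A$ by $c\A$ and $c_n$ by $c_n/c$ does not change the iterates. For $s>0$, replacing $\A$ by $x\mapsto s\A(x/s)$ and multiplying $u,z_0,e_n$ by $s$ multiplies all iterates and residuals by $s$. The iteration also commutes with translations.
\end{remark}

\subsection{Quantitative lemmas}

The first lemma removes the anchor and the errors over a window of $N$ steps.

\begin{lemma}\label{window}
Let $(z_n)$ be given by \eqref{mPPA}, let $p\in S$, and assume that $\norm{u-p}\le D$ and $\norm{z_i-p}\le D$ for all $i$. Then $\norm{z_{i+1}-T_i(z_i)}\le2D\lambda_i+\norm{e_i}$. Moreover, for $N\le n$ and $c>0$, the point $y:=T_{n-1}\cdots T_{n-N}(z_{n-N})$ satisfies
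\[
\big|\norm{J_c(z_n)-z_n}-\norm{J_c(y)-y}\big|\le\sum_{i=n-N}^{n-1}\left(2D\lambda_i+\norm{e_i}\right).
\]
If $e_n\equiv0$, one can take $D=\max\{\norm{u-p},\norm{z_0-p}\}$.
\end{lemma}

\begin{proof}
We have $z_{i+1}-T_i(z_i)=\lambda_i(u-T_i(z_i))+e_i$ and $\norm{T_i(z_i)-p}\le D$. This gives the first claim. The second follows because the maps $T_i$ and $I-J_c$ are nonexpansive. The last follows by induction from
\begin{equation}\label{bounded}
\norm{z_{i+1}-p}\le\lambda_i\norm{u-p}+(1-\lambda_i)\norm{z_i-p}+\norm{e_i}.\qedhere
\end{equation}
\end{proof}

\begin{definition}
For $y\in H$ and $\tau>0$, let
\[
K_\tau(y):=\inf\left\{\left(\norm{y-z}^2+\tau^2\norm{a}^2\right)^{1/2}:(z,a)\in\A\right\}.
\]
We call $\tau$ the \emph{scale}.
\end{definition}

The function $K_\tau(y)$ is $1$-Lipschitz in $y$ and nondecreasing in $\tau$, and $K_\tau(y)\le\norm{y-p}$ for $p\in S$. If $(z,a)\in\A$, then $\norm{z-J_c(z)}=\norm{J_c(z+ca)-J_c(z)}\le c\norm a$. Since $I-J_c$ is nonexpansive,
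\begin{equation}\label{resK}
\norm{y-J_c(y)}\le\norm{y-z}+c\norm a,\qquad\text{and hence}\qquad\norm{y-J_c(y)}\le\sqrt{1+c^2/\tau^2}\;K_\tau(y).
\end{equation}

The next three lemmas bound $K_\tau$ after one step in terms of $K_{\tau'}$ before it. They will be used for short, long and very long steps, respectively. In all three, $t\in(0,1]$, $c>0$, $T:=T_{t,c}$ and $y\in H$. In the proofs we write $x:=J_c(y)$ and $v:=(y-x)/c$, so that $(x,v)\in\A$ and $T(y)=x+(1-t)cv$. In particular,
\begin{equation}\label{trivial}
K_\tau(T(y))^2\le\left((1-t)^2c^2+\tau^2\right)\norm v^2.
\end{equation}

\begin{lemma}\label{short}
Let $q:=t(2-t)c^2/2$, $b\ge(1-t)^2c^2$ and $\tau':=\sqrt{\tau^2+q}$. Then
\[
\left(1+\frac q{\tau^2+b}\right)K_\tau(T(y))^2\le K_{\tau'}(y)^2.
\]
\end{lemma}

\begin{proof}
Let $(z,a)\in\A$, let $w$ be as in Lemma~\ref{flow}, and put $a(s):=\A^\circ w(s)$, so that $\norm{a(s)}\le\norm a$. Let $y(s):=x+(c-s)v$. Then $y(0)=y$ and $y(tc)=T(y)$. For almost every $s\in[0,tc]$, monotonicity gives
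\[
\frac{d}{ds}\norm{y(s)-w(s)}^2=-2\ip{x-w(s)}{v-a(s)}-2(c-s)\ip v{v-a(s)}\le-(c-s)\left(\norm v^2-\norm a^2\right).
\]
Since $\int_0^{tc}(c-s)\,ds=q$, we obtain $\norm{T(y)-w(tc)}^2+q\norm v^2\le\norm{y-z}^2+q\norm a^2$. Using the pair $(w(tc),a(tc))$ in the definition of $K_\tau$,
\[
K_\tau(T(y))^2+q\norm v^2\le\norm{y-z}^2+(\tau^2+q)\norm a^2.
\]
Now bound $\norm v^2$ from below by \eqref{trivial} and take the infimum over $(z,a)$.
\end{proof}

\begin{lemma}\label{long}
For all $\tau,\tau'>0$ we have $K_\tau(T(y))\le\left(1-t+\frac\tau c\right)\left(1+\frac c{\tau'}\right)K_{\tau'}(y)$.
\end{lemma}

\begin{proof}
By \eqref{trivial}, $K_\tau(T(y))\le(1-t+\tau/c)\norm{y-x}$. Apply \eqref{resK} at the scale $\tau'$.
\end{proof}

\begin{lemma}\label{verylong}
Assume that $\norm{y-p}\le1$ for some $p\in S$, and that $\tau\le\tau'\le c$. Then
\[
K_\tau(T(y))\le(1-t)K_{\tau'}(y)+3\sqrt{K_{\tau'}(y)\,\tau/\tau'}.
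\]
\end{lemma}

\begin{proof}
Let $(z,a)\in\A$ be such that $k:=(\norm{y-z}^2+\tau'^2\norm a^2)^{1/2}\le1$. The pair $(p,0)$ has this property, so $K_{\tau'}(y)$ is the infimum of these numbers $k$. By \eqref{resK}, $\norm v\le\sqrt2\,k/\tau'$ and $\norm{y-x}\le1$. Hence $\norm{z-x}\le2$ and $\norm{a-v}\le(1+\sqrt2)k/\tau'$.

Put $\bar z:=(1-t)z+tx$, $\bar a:=(1-t)a+tv$, $z^*:=J_\tau(\bar z+\tau\bar a)$ and $a^*:=\bar a+(\bar z-z^*)/\tau$. Then $(z^*,a^*)\in\A$, and by monotonicity
\[
0\le(1-t)\ip{z^*-z}{a^*-a}+t\ip{z^*-x}{a^*-v}=-\frac1\tau\norm{\bar z-z^*}^2+t(1-t)\ip{z-x}{a-v}.
\]
Thus $2\norm{\bar z-z^*}^2\le(1+\sqrt2)k\tau/\tau'$. In the Hilbert space $H\times H$ we have
\[
(T(y)-z^*,\tau a^*)=(1-t)(y-z,\tau a)+t(0,\tau v)+(\bar z-z^*,\bar z-z^*).
\]
Taking norms,
\[
K_\tau(T(y))\le(1-t)k+\sqrt2\,k\tau/\tau'+\sqrt{(1+\sqrt2)k\tau/\tau'}\le(1-t)k+3\sqrt{k\tau/\tau'},
\]
because $k\tau/\tau'\le1$ and $\sqrt2+\sqrt{1+\sqrt2}<3$.
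\end{proof}

\subsection{Outline of the argument}

The following informal description explains where \eqref{worst} comes from.
\begin{enumerate}[$1)$]
\item Suppose that $K_1(y_N)=\varepsilon=e^{-L}$ after $N$ steps of \eqref{RPPA}. We follow the orbit backwards, and at each step we increase both the scale and a lower bound for $K$. The lower bound can never exceed $1$, and the square of the final scale is at least a constant times $N$.
\item A long step multiplies the current lower bound $\varepsilon$ by about $e^\beta$, and the scale by at most about $1/\varepsilon$. So there are at most about $L/\beta$ long steps, and together they multiply the scale by at most about $\exp(L^2/2\beta)$. Short steps contribute only to lower order. This gives $\ln N\lesssim L^2/\beta$.
\item The lower bound realizes this scenario forwards in time.
\begin{enumerate}[$a)$]
\item By modulating the step sizes, we make the anchor drive a slow rotation with frequencies close to $\sqrt{\lambda_n}$.
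\item We then alternate very long steps with quarter turns in new planes. A long step shrinks the radius $a$ of the rotation only by the factor $1-\theta$, and it allows the next quarter turn to be about $1/a$ times faster. A small drift in the direction of the coming long step makes this compatible with monotonicity.
\end{enumerate}
\end{enumerate}

\section{Quantitative analysis}\label{analysis}

Fix $\theta\in(0,1)$. We consider the following conditions, where $c_*>0$ and $\ell,E:\N\to\N$.
\begin{itemize}
\item[$(Q_1)$] $\forall k\in\N\,\forall n\ge\ell(k)\left(\lambda_n\le\frac1{k+1}\right)$,
\item[$(Q_2)$] $\forall n\in\N\left(c_n\ge c_*\wedge\theta_n\ge\theta\right)$,
\item[$(Q_{3a})$] $\forall k\in\N\left(\sum_{i>E(k)}\norm{e_i}\le\frac1{k+1}\right)$,
\item[$(Q_{3b})$] $\forall k\in\N\,\forall n\ge E(k)\left(\norm{e_n}\le\frac{\lambda_n}{k+1}\right)$.
\end{itemize}
Under the hypotheses of Theorem~\ref{WC}, conditions $(Q_1)$, $(Q_2)$ and one of $(Q_{3a})$, $(Q_{3b})$ hold for suitable $\theta,c_*,\ell,E$. The bounds in \cite{DP} depend on these data, and also on a rate of divergence for $\sum\lambda_n$, lower bounds for $\lambda_n$ and upper bounds for $c_n$. We need none of the last three.

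\begin{notation}
We write $\varrho:=1-\theta$, $\beta:=-\ln\varrho$ and $J:=J_{c_*}$. Except in Theorem~\ref{main1} we take $c_*=1$, as Remark~\ref{scaling} allows. Constants in $O(\cdot)$ may depend on $\theta$ and on the exponent $\alpha$ below.
\end{notation}

\begin{definition}\label{functions}
Given $D\in\N\setminus\{0\}$, we define for real $L\ge1$ and $k\in\N$
\begin{enumerate}[$(i)$]
\item $F(L):=\exp\left(\dfrac{L^2}\beta+\dfrac{31L}\theta\ln\dfrac{6L}{\theta\varrho}\right)$,
\item $N(k):=\left\lceil F\big(\ln(5D(k+1))\big)\right\rceil$,
\item $\Delta(k):=N(k)+\max\left\{\ell\big(6D(k+1)N(k)\big),\,E(3k+2)+1\right\}$.
\end{enumerate}
\end{definition}

Our two main results are the following.

\begin{theorem}\label{main1}
Let $(z_n)$ be given by \eqref{mPPA}. Assume $(Q_1)$, $(Q_2)$ and either $(Q_{3a})$ or $(Q_{3b})$. Let $D\in\N$ satisfy $D\ge\max\{\norm{u-p},\norm{z_0-p}\}+1+\sum_{i\le E(0)}\norm{e_i}$ for some $p\in S$. Then
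\[
\forall k\in\N\,\forall n\ge\Delta(k)\left(\norm{J(z_n)-z_n}\le\frac1{k+1}\right).
\]
\end{theorem}

For the lower bound we use, for a fixed $\alpha\in(0,1]$, the parameters
\begin{equation}\label{standard}
\lambda_n=(n+2)^{-\alpha},\qquad\gamma_n=\varrho(1-\lambda_n),\qquad\delta_n=\theta(1-\lambda_n),\qquad e_n=0,\qquad z_0=u.
\end{equation}
Together with any step sizes $c_n\ge1$, they satisfy the hypotheses of Theorem~\ref{WC}.

\begin{theorem}\label{main2}
Let $n_0\in\N$ and $c_0,\dots,c_{n_0-1}\ge1$ be given. For every sufficiently large $n$ there are step sizes $c_{n_0},\dots,c_{n-1}\ge1$, a maximal monotone operator $\A$ on a Euclidean space of dimension $O(\ln^2n)$, a zero $p$ of $\A$ and a point $u$ with $\norm{u-p}\le1$, such that \eqref{mPPA} with the parameters \eqref{standard} satisfies
\[
\norm{J(z_n)-z_n}\ge(\ln n)^{-25}\exp\left(-\sqrt{\alpha\beta\ln n}\right).
\]
\end{theorem}

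Before proving them, we derive the statements announced in the introduction.

\begin{corollary}\label{corworst}
Let $W_n$ be the supremum of $\norm{J(z_n)-z_n}$ over all $H$, $\A$ and iterations \eqref{mPPA} with $\lambda_i=(i+2)^{-\alpha}$, $e_i=0$, $c_i\ge1$, $\theta_i\in[\theta,1]$ and $\norm{u-p},\norm{z_0-p}\le1$ for some $p\in S$. Let $R_n$ be the supremum of $\norm{J(y_n)-y_n}$ over all $H$, $\A$ and iterations \eqref{RPPA} with $c_i\ge1$, $\theta_i\in[\theta,1]$ and $\norm{y_0-p}\le1$ for some $p\in S$. Then
\[
\ln W_n=-\sqrt{\alpha\beta\ln n}+O(\ln\ln n)\qquad\text{and}\qquad\ln R_n=-\sqrt{\beta\ln n}+O(\ln\ln n).
\]
The same holds if the suprema are restricted to $\theta_i\equiv\theta$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{main1} with $D=2$, $E\equiv0$ and $\ell(k)=\lceil(k+1)^{1/\alpha}\rceil$. Then $\Delta$ satisfies \eqref{growth}. So, for a large enough constant $C$ and all large $n$, the number $k:=\lfloor\exp(\sqrt{\alpha\beta\ln n}-C\ln\ln n)\rfloor$ satisfies $\Delta(k)\le n$. This gives the upper bound for $W_n$. The upper bound for $R_n$ follows in the same way with $\lambda_i\equiv0$ and $\ell\equiv0$. The lower bound for $W_n$ is Theorem~\ref{main2} with $n_0=0$.

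For the lower bound on $R_N$, apply Theorem~\ref{main2} with $\alpha=1$ and $n:=\lceil N\exp(2\sqrt{\beta\ln N})\rceil$. Then $\sqrt{\beta\ln n}=\sqrt{\beta\ln N}+O(1)$. Run \eqref{RPPA} from $z_{n-N}$ with the last $N$ step sizes. By Lemma~\ref{window},
\[
R_N\ge(\ln n)^{-25}\exp\left(-\sqrt{\beta\ln n}\right)-\frac{2N}{n-N}.
\]
The last term is $O(\exp(-2\sqrt{\beta\ln N}))$, which is negligible in comparison with the first.
\end{proof}

\begin{corollary}\label{corsingle}
There are a maximal monotone operator with a zero on a separable Hilbert space, a point $u$ and step sizes $c_n\ge1$ such that \eqref{mPPA} with the parameters \eqref{standard} satisfies
\[
\norm{J(z_n)-z_n}\ge(\ln n)^{-26}\exp\left(-\sqrt{\alpha\beta\ln n}\right)\qquad\text{for infinitely many }n.
\]
Every rate of asymptotic regularity $\Delta'$ of this sequence satisfies $\limsup_k\ln\Delta'(k)/(\ln k)^2\ge1/(\alpha\beta)$.
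\end{corollary}

\begin{proof}
Apply Theorem~\ref{main2} repeatedly, each time keeping the step sizes already chosen. We obtain one sequence $(c_n)$, indices $n_1<n_2<\cdots$ with $\ln n_i\ge2^i$, and examples $(H_i,\A_i,u_i)$ for the index $n_i$. Translate the $i$-th example so that $p=0$, and scale it by $2^{-i}$. On the Hilbert sum $H:=\bigoplus_iH_i$, let $u:=(u_i)$ and let $\A$ consist of the pairs $((x_i),(v_i))\in H\times H$ with $(x_i,v_i)\in\A_i$ for all $i$. The resolvents of each $\A_i$ are nonexpansive and fix $0$. Hence $\A$ is maximal monotone and its resolvents act coordinatewise. The residual at $n_i$ is at least that of the $i$-th coordinate, which proves the first claim.

Let $\varepsilon_i$ be the stated lower bound at $n_i$, and let $k_i:=\lceil1/\varepsilon_i\rceil$. Then $\Delta'(k_i)>n_i$ and $(\ln k_i)^2\sim\alpha\beta\ln n_i$.
\end{proof}

\subsection{The upper bound}

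\begin{proposition}\label{upper}
Let $(y_n)$ be given by \eqref{RPPA} with $c_n\ge1$, $\theta_n\in[\theta,1]$ and $\norm{y_0-p}\le1$ for some $p\in S$. If $L\ge1$ and $N\ge F(L)$, then $K_1(y_N)<e^{-L}$.
\end{proposition}

\begin{proof}
Assume that $K_1(y_N)\ge e^{-L}$. We show that $N<F(L)$. Put
\[
\Lambda:=\frac{6L}{\theta\varrho}\ge24,\qquad\varrho':=\varrho+\frac3\Lambda=\varrho\left(1+\frac\theta{2L}\right)<1,\qquad\beta':=-\ln\varrho'.
\]
Since $\theta\le\beta$, we have $\beta'\ge\beta(1-\frac1{2L})$, and therefore
\begin{equation}\label{betaprime}
\frac1{\beta'}\le\frac1\beta\left(1+\frac1L\right)\le\frac2\theta.
\end{equation}

By backward induction we define $\tau_i$ and $\varepsilon_i$ such that $K_{\tau_i}(y_i)\ge\varepsilon_i$, starting with $\tau_N:=1$ and $\varepsilon_N:=e^{-L}$. Since $\norm{y_i-p}\le1$, this inequality forces $\varepsilon_i\le1$. Suppose that $\tau:=\tau_{i+1}$ and $\varepsilon:=\varepsilon_{i+1}$ are defined, and write $c:=c_i$.

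\smallskip
\emph{Short steps: $c\le\Lambda\tau$.} Let $q:=\theta_i(2-\theta_i)c^2/2\in[\theta c^2/2,\,c^2/2]$ and $r:=q/\tau^2\le\Lambda^2/2$. Lemma~\ref{short} applies with $b:=2q/\theta\ge c^2$, and $q/(\tau^2+b)\ge\theta r/(2(1+r))$. So we can take
\[
\tau_i^2:=\tau^2(1+r),\qquad\varepsilon_i^2:=\varepsilon^2\left(1+\frac{\theta r}{2(1+r)}\right).
\]
We have
\[
\ln(1+r)\le\frac r{1+r}\big(1+\ln(1+r)\big)\le\frac{3r\ln\Lambda}{1+r}\qquad\text{and}\qquad\ln\left(1+\frac{\theta r}{2(1+r)}\right)\ge\frac{\theta r}{3(1+r)}.
\]
Hence
\begin{equation}\label{shortcost}
\ln\frac{\tau_i}{\tau_{i+1}}\le\frac{9\ln\Lambda}\theta\,\ln\frac{\varepsilon_i}{\varepsilon_{i+1}}.
\end{equation}

\emph{Long steps: $c>\Lambda\tau$.} Let $\tau':=\Lambda^2\tau/\varepsilon$. We claim that we can take
\[
\tau_i:=\Lambda\tau'=\Lambda^3\tau/\varepsilon,\qquad\varepsilon_i:=\varepsilon/\varrho'.
\]
If $c\le\tau'$, Lemma~\ref{long} with the scales $\tau,\tau_i$ gives
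\[
\varepsilon\le(\varrho+1/\Lambda)(1+1/\Lambda)K_{\tau_i}(y_i)\le\varrho'K_{\tau_i}(y_i).
\]
If $c>\tau'$, Lemma~\ref{verylong} gives, with $K:=K_{\tau'}(y_i)$,
\[
\varepsilon\le\varrho K+\frac3\Lambda\sqrt{K\varepsilon}\le\varrho'\max\{K,\varepsilon\}.
\]
As $\varrho'<1$, it follows that $\varepsilon\le\varrho'K\le\varrho'K_{\tau_i}(y_i)$. This proves the claim.

\smallskip
The numbers $\ln(\varepsilon_i/\varepsilon_{i+1})$ are positive and their sum is at most $L$. By \eqref{shortcost}, the short steps contribute at most $9L\ln\Lambda/\theta$ to $\ln\tau_0$. The number $M$ of long steps satisfies $M\beta'\le L$. Number them $j=0,\dots,M-1$ in the order of the induction. At the $j$-th we have $\varepsilon\ge e^{-L+j\beta'}$, so their total contribution to $\ln\tau_0$ is at most
\[
\sum_{j<M}\left(3\ln\Lambda+L-j\beta'\right)=3M\ln\Lambda+\left(ML-\frac{\beta'M^2}2\right)+\frac{\beta'M}2\le\frac{3L\ln\Lambda}{\beta'}+\frac{L^2}{2\beta'}+\frac L2.
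\]
Using \eqref{betaprime}, we obtain $\ln\tau_0^2\le L^2/\beta+2L/\theta+30L\ln\Lambda/\theta$.

On the other hand, each step increases the square of the scale by at least $\theta/2$, because $c_i\ge1$. So $N<2\tau_0^2/\theta$. Since $\ln(2/\theta)\le L/\theta$ and $\ln\Lambda>3$, we conclude that $\ln N<L^2/\beta+31L\ln\Lambda/\theta=\ln F(L)$.
\end{proof}

If the products $(1-\theta_n)c_n$ are bounded, Lemma~\ref{short} alone gives a much better estimate.

\begin{proposition}\label{boundedcase}
In the setting of Lemma~\ref{window}, assume that $c_i\ge1$, $\theta_i\ge\theta$ and $(1-\theta_i)c_i\le\Gamma$ for all $i$. Then, for $1\le N\le n$,
\[
\norm{J(z_n)-z_n}\le2\sqrt{\frac{1+\Gamma^2}\theta}\left(\frac D{\sqrt N}+\sum_{i=n-N}^{n-1}\frac{2D\lambda_i+\norm{e_i}}{\sqrt{n-i}}\right).
\]
\end{proposition}

\begin{proof}
Let $\tau_i^2:=1+\sum_{j=i}^{n-1}\theta_j(2-\theta_j)c_j^2/2$ and $s_i:=(\tau_i^2+\Gamma^2)^{1/2}$, so that $s_i^2\ge\theta(n-i+1)/2$. Lemma~\ref{short} with $b=\Gamma^2$ and Lemma~\ref{window} give
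\[
\frac{K_{\tau_{i+1}}(z_{i+1})}{s_{i+1}}\le\frac{K_{\tau_i}(z_i)}{s_i}+\frac{2D\lambda_i+\norm{e_i}}{s_{i+1}}.
\]
Sum over $n-N\le i<n$, and use $K_{\tau_{n-N}}(z_{n-N})\le D$ and \eqref{resK}.
\end{proof}

\subsection{The lower bound}

The example has two phases. The next definition records what the second phase needs from the first: $y$ is the point reached, and $G_0$ is the part of the graph used so far.

\begin{definition}\label{seed}
Let $m\in\N\setminus\{0\}$ and $a,\sigma>0$. An \emph{$(m,a,\sigma)$-seed} consists of a Euclidean space $H_0$, orthonormal vectors $f,d\in H_0$, a point $y\in H_0$ with $\norm{y-af}\le a/4$, and a finite monotone set $G_0\subset H_0\times H_0$ with the following property. For every $(x,v)\in G_0$ we have $\norm x\le1/2$ and $v=v^\circ+\psi\,(f-d)$, where $v^\circ\in H_0$ and $\psi\in\R$ satisfy
\[
\ip{v^\circ}x=\ip{v^\circ}d=0,\qquad\norm{v^\circ}\le\frac\sigma{m^3},\qquad\psi>0,\qquad\psi\ge\sigma\left(\ip xf-\frac{\varrho a}2\right).
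\]
\end{definition}

\begin{proposition}\label{cascade}
There is $m_0=m_0(\theta)$ such that the following holds whenever $m\ge m_0$, $a\le m^{-3}$ and $e^{-m}\le\sigma\le\varrho a/4$. There is $N_1\le m^2$, depending only on $\theta,m,a,\sigma$, such that for every $(m,a,\sigma)$-seed one can find
\begin{enumerate}[$(i)$]
\item a Euclidean space $H\supseteq H_0$ with $\dim H\le\dim H_0+m$,
\item a maximal monotone operator $\A\supseteq G_0$ on $H$, with a zero $p$ such that $\norm p\le m-1$,
\item $N_1$ step sizes, all at least $1$,
\end{enumerate}
for which \eqref{RPPA} with $y_0=y$ and $\theta_i\equiv\theta$ satisfies
\[
\norm{J(y_{N_1})-y_{N_1}}\ge\frac{\varrho^2a}{8m^2}\exp\left(-\sqrt{2\beta\ln(1/\sigma)}\right).
\]
\end{proposition}

\begin{proof}
Throughout the proof, $m$ is large in terms of $\theta$.

\smallskip
\emph{Step 1: the constants.} Let
\[
r:=1-\frac4{\theta m^2},\qquad\nu:=re^{\ii\pi/(2m)}\in\CC,\qquad w:=\frac{1-\nu}\theta.
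\]
We have $\operatorname{Re}(1-\nu)\ge4/(\theta m^2)$ and $|1-\nu|^2\le(1-r)^2+\pi^2/(4m^2)\le3/m^2$. Therefore
\begin{equation}\label{w}
\operatorname{Re}w-|w|^2\ge m^{-2},\qquad\text{and in particular}\qquad|w|\le1,\quad|1-w|\le1.
\end{equation}
Define radii $a_j$, step sizes $\kappa_j$ and drifts $\mu_j$ by
\[
a_1:=\frac{\varrho a}4,\quad a_{j+1}:=\varrho r^ma_j,\qquad\kappa_1:=\frac{a_1}\sigma\ge1,\quad\kappa_{j+1}:=\max\{1,\,m^2a_{j+1}\kappa_j\},\qquad\mu_j:=\frac{a_j}{m^2\kappa_j}.
\]
Since $m^2a_j\le\varrho^{j-1}/m$, there is a least index $M$ with $\kappa_M=1$. If $M\ge2$, then $1<\kappa_{M-1}\le\sigma^{-1}\varrho^{(M-1)(M-2)/2}$. In any case,
\[
M-2\le\sqrt{2\ln(1/\sigma)/\beta}\le\sqrt{2m/\beta}.
\]
It follows that $r^{mM}\ge1-4M/(\theta m)\ge1/2$, and
\begin{equation}\label{aM}
a_M\ge\frac{\varrho^2a}8\,\varrho^{M-2}\ge\frac{\varrho^2a}8\exp\left(-\sqrt{2\beta\ln(1/\sigma)}\right).
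\end{equation}
We will also use
\begin{equation}\label{mu}
m^2\mu_1=\sigma,\qquad m^2a_j\mu_{j+1}\le\mu_j\quad(j<M),\qquad a_j\mu_j\ge\frac{16a\sigma}{m^3}\quad(j\le M).
\end{equation}
The first two relations are immediate from the definitions. For the third, consider the quotient $a_{j+1}\mu_{j+1}/(a_j\mu_j)$. It equals $\varrho r^m/(m^2a_j)\ge1$ if $j+1<M$, and it is at least $\varrho^2/4$ if $j+1=M$. So $a_j\mu_j\ge\varrho^2a_1\mu_1/4=\varrho^3a\sigma/(16m^2)$, which suffices for large $m$.

\smallskip
\emph{Step 2: the orbit.} Put $f_1:=f$ and $d_0:=d$. Form $H$ by adding to $H_0$ orthonormal vectors $f_2,\dots,f_{M+1}$, $d_1,\dots,d_M$ orthogonal to $H_0$. Identify the plane $P_j:=\operatorname{span}\{f_j,f_{j+1}\}$ with $\CC$ by $f_j\mapsto1$ and $f_{j+1}\mapsto\ii$. Let
\[
g_j:=\frac{j+4}\theta\,(d_0+\dots+d_j)\quad(0\le j\le M),\qquad b_1:=\varrho\big(y-\ip yd d\big)-a_1f,\qquad b_j:=\varrho^{j-1}b_1.
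\]
The vector $b_1$ lies in $H_0$ and is orthogonal to $d$, and
\begin{equation}\label{b}
\ip{b_1}f\ge\varrho a/2,\qquad\norm{b_1}+a_1\le2a.
\end{equation}

Let $y^{(0)}:=y$. For $j=1,\dots,M$ we first \emph{jump} from $y^{(j-1)}$ to
\begin{equation}\label{jump}
y^{j,0}:=\varrho y^{(j-1)}+\theta g_{j-1}=a_jf_j+b_j+\zeta_j,\qquad\text{where }\zeta_j\in\operatorname{span}\{d_0,\dots,d_{j-1}\}.
\end{equation}
We then make a quarter turn in $P_j$. Reading complex numbers as elements of $P_j$, put
\begin{align*}
y^{j,i}&:=a_j\nu^i+b_j+\zeta_j+i\,\theta\kappa_j\mu_jd_j&&(0\le i\le m),\\
v^{j,i}&:=\frac{a_jw\nu^i}{\kappa_j}-\mu_jd_j,\qquad x^{j,i}:=y^{j,i}-\kappa_jv^{j,i}&&(0\le i<m).
\end{align*}
Then $y^{j,i+1}=\varrho y^{j,i}+\theta x^{j,i}$. Let $y^{(j)}:=y^{j,m}$ and $G_j:=\{(x^{j,i},v^{j,i}):0\le i<m\}$. Since $a_j\nu^m=a_jr^mf_{j+1}$, the decomposition in \eqref{jump} holds by induction.

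For $j\ge1$, the $d_j$-coordinates of the points $y^{j,i}$ and $x^{j,i}$ lie in $[0,m\kappa_j\mu_j]=[0,a_j/m]$. Also $|\ip y{d_0}|\le1$. By induction on $j$ we obtain
\begin{equation}\label{coords}
\ip{\zeta_j}{d_l}\ge3\quad(l<j),\qquad\ip{y^{(j)}}{d_l}<\frac{j+4}\theta\quad(l\le j),\qquad\ip{y^{(j)}}{d_l}=0\quad(l>j).
\end{equation}

\smallskip
\emph{Step 3: the set $G:=G_0\cup\dots\cup G_M$ is monotone.} For $j\ge1$ and $(x,v)=(x^{j,i},v^{j,i})\in G_j$, consider the vectors $\xi:=a_j(1-w)\nu^i$ and $\varphi:=a_jw\nu^i/\kappa_j$ of $P_j$. Then $v=\varphi-\mu_jd_j$, and $x-\xi-b_j$ is a combination of $d_0,\dots,d_j$. By \eqref{w},
\[
\norm\xi\le a_j,\qquad\norm\varphi\le m^2\mu_j,\qquad\ip\xi\varphi=\frac{a_j^2r^{2i}}{\kappa_j}\left(\operatorname{Re}w-|w|^2\right)\ge\frac{a_j\mu_j}4.
\]
Moreover $\ip\varphi{f_j}\ge0$, because $\theta w\nu^i=\nu^i-\nu^{i+1}$ and $\operatorname{Re}\nu^i$ decreases for $0\le i\le m$. Hence $\ip{b_j}\varphi\ge0$: for $j=1$ this follows from \eqref{b}, and for $j\ge2$ the plane $P_j$ is orthogonal to $H_0$. Since $\ip x{d_j}\le a_j/m\le a_j/8$, we get
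\begin{equation}\label{key}
\ip{x-\tilde x}v\ge\frac{a_j\mu_j}8+\ip{b_j-\tilde x}\varphi+\mu_j\ip{\tilde x}{d_j}\qquad\text{for all }\tilde x\in H.
\end{equation}

Now let $(x,v)\in G_j$ and $(x',v')\in G_l$, where $j\le l$. We use primes for the vectors $\xi',\varphi'$ attached to the second pair, and we show that $\ip{x-x'}v+\ip{x'-x}{v'}\ge0$.
\begin{enumerate}[$a)$]
\item Let $j=l$. For $j=0$ the claim is part of Definition~\ref{seed}. For $j\ge1$, the sum equals $\ip{\xi-\xi'}{\varphi-\varphi'}$, which is a nonnegative multiple of $\operatorname{Re}w-|w|^2$.

\item Let $1\le j<l$. We have $\ip{b_j-x'}\varphi=(1-\varrho^{l-j})\ip{b_j}\varphi-\ip{\xi'}\varphi\ge-a_lm^2\mu_j\ge-\mu_j$, and $\ip{x'}{d_j}\ge3$ by \eqref{coords}. So \eqref{key} gives $\ip{x-x'}v\ge2\mu_j$.

For the second pair, \eqref{key} gives $\ip{x'-x}{v'}\ge-\ip\xi{\varphi'}$. The right-hand side is zero if $l\ge j+2$. If $l=j+1$, it is at least $-a_jm^2\mu_{j+1}\ge-\mu_j$, by \eqref{mu}.

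\item Let $0=j<l$, and write $v=v^\circ+\psi(f-d)$. By \eqref{b}, the projection of $x'$ onto $H_0\cap d^\perp$ has norm at most $2a\le1$. Also $\ip x{f-d}\ge-1$ and $\ip{x'}d\ge3$. Therefore
\[
\ip{x-x'}v=-\ip{x'}{v^\circ}+\psi\big(\ip x{f-d}-\ip{x'}f+\ip{x'}d\big)\ge\psi-\frac{2a\sigma}{m^3}.
\]
If $l\ge2$, then $\ip{b_l-x}{\varphi'}=0$. If $l=1$, then $0\le\ip{\varphi'}f\le m^2\mu_1=\sigma$, and so
\[
\ip{b_1-x}{\varphi'}=\ip{b_1-x}f\ip{\varphi'}f\ge-\sigma\max\left\{0,\ip xf-\frac{\varrho a}2\right\}\ge-\psi.
\]
In both cases, \eqref{key} and \eqref{mu} give $\ip{x'-x}{v'}\ge2a\sigma/m^3-\psi$.
\end{enumerate}

\emph{Step 4: the jumps and the zero.} We have the strict inequalities
\begin{equation}\label{strict}
\ip{x-g_l}v>0\quad\big((x,v)\in G,\ 0\le l\le M\big),\qquad\ip{g_j-g_l}{y^{(j)}-g_j}>0\quad(0\le j<l\le M).
\end{equation}
On $G_0$ the first expression equals $\psi(\ip x{f-d}+\ip{g_l}d)>0$. On $G_j$, $j\ge1$, it is positive by \eqref{key}. By \eqref{coords}, the second expression equals
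\[
\frac{l-j}\theta\sum_{i\le j}\left(\frac{j+4}\theta-\ip{y^{(j)}}{d_i}\right)>0.
\]

We add to $G$ the pair $(g_M,0)$ and the pairs
\[
\left(g_j,\ \frac{y^{(j)}-g_j}{C_j}\right)\qquad(0\le j<M),
\]
choosing $C_0,C_1,\dots,C_{M-1}\ge1$ in this order. None of the points constructed above depends on these numbers. By \eqref{strict}, the pair $(g_l,0)$ satisfies the monotonicity inequality strictly against every element of $G$, and against each new pair with index $j<l$. There are finitely many such inequalities. So, for $l<M$, they remain true when $0$ is replaced by $(y^{(l)}-g_l)/C_l$ with $C_l$ large enough. The resulting finite set is monotone. Let $\A$ be a maximal monotone extension of it, and let $p:=g_M$.

By \eqref{resolvent}, $J_{C_j}(y^{(j)})=g_j$ and $J_{\kappa_j}(y^{j,i})=x^{j,i}$. Hence the points of Step~2 form an orbit of \eqref{RPPA}. It reaches $y^{M,0}$ after $N_1:=1+(M-1)(m+1)$ steps. Since $\kappa_M=1$,
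\[
\norm{J(y^{M,0})-y^{M,0}}=\norm{v^{M,0}}\ge\mu_M=\frac{a_M}{m^2},
\]
and \eqref{aM} gives the stated bound. Finally, $M=O(\sqrt m)$. So for large $m$ we have $N_1\le m^2$, $2M\le m$ and $\norm p=\theta^{-1}(M+4)\sqrt{M+1}\le m-1$.
\end{proof}

It remains to show that \eqref{mPPA} can produce a seed with $\sigma$ close to $\sqrt{\lambda_n}$.

\begin{lemma}\label{pump}
Let $c_0,\dots,c_{n_0-1}\ge1$ be given, let $n$ be sufficiently large, and put
\begin{equation}\label{params}
\lambda:=(n+2)^{-\alpha},\qquad m:=\lceil\ln^2n\rceil,\qquad a:=\frac1{4m^9},\qquad\sigma:=\frac{\sqrt\lambda}{m^2}.
\end{equation}
For every integer $n_2\in[n-m^2,n]$ there are step sizes $c_{n_0},\dots,c_{n_2-1}\ge1$, a continuous monotone map $\A_0$ on a Euclidean space $H_0$ of dimension $2m+1$, and $u\in H_0$ with $\norm u\le1$, with the following property. Let $(z_k)$ be \eqref{mPPA} for $\A_0$ with the parameters \eqref{standard}, and let $x_k:=(I+c_k\A_0)^{-1}(z_k)$. Then $y:=z_{n_2}$ and $G_0:=\{(x_k,\A_0x_k):k<n_2\}$ form an $(m,a,\sigma)$-seed, for suitable $f$ and $d$.
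\end{lemma}

\begin{proof}
All estimates are for $n\to\infty$, uniformly in $n_2$ and $k$. We use repeatedly that $\sqrt\lambda$ tends to zero faster than any power of $1/m$. Put
\[
\Omega:=\frac{\sqrt\lambda}{2m},\qquad N:=\left\lfloor\frac1{\lambda m^2}\right\rfloor\le\frac{n+2}{m^2},\qquad n_1:=n_2-N.
\]
Then $n_1-N\ge n_0$, and $\lambda_k=\lambda(1+O(m^{-2}))$ for $n_1-N\le k\le n$.

\smallskip
\emph{Step 1: the frequencies.} We claim that there are $\omega_l\in[(2l-1)\Omega,2l\Omega]$, $1\le l\le m$, such that
\begin{equation}\label{chi}
\chi(s):=\frac1m\sum_{l=1}^m\cos(\omega_ls)\le\frac\varrho8\qquad\text{whenever}\qquad\frac{64}{\varrho\Omega}\le s\le3N.
\end{equation}
Choose the $\omega_l$ independently and uniformly in their intervals. For $s$ in the stated range, the expectation of $\chi(s)$ is at most $2/(\Omega s)\le\varrho/32$. By Hoeffding's inequality \cite{H63}, the mean of $m$ independent variables with values in $[-1,1]$ exceeds its expectation by $\varepsilon$ with probability at most $e^{-m\varepsilon^2/2}$. Take $\varepsilon=\varrho/16$. As $3Ne^{-m\varrho^2/512}<1$, some choice satisfies $\chi(s)\le3\varrho/32$ at all integers of the range. The claim follows because $\chi$ is $\sqrt\lambda$-Lipschitz.

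\smallskip
\emph{Step 2: resonance for a linear operator.} Let $H_0:=\CC^m\oplus\R d$, regarded as a real Euclidean space. Let $B$ multiply the $l$-th coordinate by $\ii\omega_l$, and let $Bd=0$. Then $B$ is skew, $\norm B\le\sqrt\lambda$, and the maps $U(s):=e^{-sB}$ are isometries. Let $u\in\CC^m$ have all coordinates equal to $m^{-13/2}$. Thus $\norm u=m^{-6}$ and $\ip{U(s)u}u=\chi(s)\norm u^2$. Put $t_{n_1}:=0$ and
\[
c_k:=\frac1\lambda\quad(n_0\le k<n_1),\qquad c_k:=\frac3{2+\chi(t_k)}\in[1,3],\quad t_{k+1}:=t_k+\theta c_k\quad(n_1\le k<n_2).
\]
Let $(\hat z_k)$ be \eqref{mPPA} for $B$ with the parameters \eqref{standard}, and let $\hat x_k:=(I+c_kB)^{-1}\hat z_k$. These points lie in $\CC^m$ and have norm at most $\norm u$.

For $n_0\le k<n_1$ we have
\begin{equation}\label{early}
\norm{\hat x_k}\le\lambda/\Omega=2m\sqrt\lambda,
\end{equation}
and so $\norm{\hat z_{k+1}}\le\lambda_k+\varrho\norm{\hat z_k}+2m\sqrt\lambda$. Iterating this over the $N$ steps before $n_1$ gives $\norm{\hat z_{n_1}}=O(m\sqrt\lambda)$.

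Now let $n_1\le k\le n_2$. Then $\norm{\hat z_k}\le\norm{\hat z_{n_1}}+2\lambda N\norm u=O(m^{-8})$. For $k<n_2$, both $\varrho I+\theta(I+c_kB)^{-1}$ and $U(\theta c_k)$ equal $I-\theta c_kB+O(\lambda)$ in operator norm. Hence
\[
\hat z_{k+1}=U(\theta c_k)(\hat z_k+\lambda u)+O(\lambda m^{-8}).
\]
Since $\lambda N\le m^{-2}$, summation gives
\begin{equation}\label{duhamel}
U(-t_k)\hat z_k=\lambda\sum_{i=n_1}^{k-1}U(-t_i)u+O(m^{-10}).
\end{equation}
To evaluate the sum, consider $g(s):=(2+\chi(s))\left(U(-s)u-\frac u{4m}\right)$. Its $l$-th coordinate is
\[
m^{-13/2}\left(2+\frac1{2m}\sum_{j=1}^m\left(e^{\ii\omega_js}+e^{-\ii\omega_js}\right)\right)\left(e^{\ii\omega_ls}-\frac1{4m}\right).
\]
The constant term of this trigonometric polynomial vanishes. All its other frequencies have modulus at least $\Omega$, and the moduli of its coefficients add up to $O(m^{-13/2})$. So the integral of $g$ over any interval is $O(1/\Omega)$. Also, $g$ is $O(\sqrt\lambda)$-Lipschitz. By the choice of $c_i$,
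\[
\sum_{i=n_1}^{k-1}\left(U(-t_i)u-\frac u{4m}\right)=\frac1{3\theta}\sum_{i=n_1}^{k-1}(t_{i+1}-t_i)\,g(t_i)=O\left(\frac1\Omega+N\sqrt\lambda\right).
\]
After multiplication by $\lambda$ this error is $O(m\sqrt\lambda)$. Thus \eqref{duhamel} becomes
\[
\hat z_k=\frac{\lambda(k-n_1)}{4m}\,U(t_k)u+O(m^{-10}).
\]
Let $f:=U(t_{n_2})u/\norm u$. We have $\lambda N\norm u/(4m)=a+o(a)$ and $\hat x_k=\hat z_k+O(\sqrt\lambda)$. Consequently,
\begin{equation}\label{late}
\hat z_{n_2}=af+o(a),\qquad\ip{\hat x_k}f=a\,\frac{k-n_1}N\,\chi(t_{n_2}-t_k)+o(a)\quad(n_1\le k<n_2).
\end{equation}

\smallskip
\emph{Step 3: adding the drift.} Let $\eta:=\sigma/\sum_{k<n_2}c_k$, and define
\[
\psi(x):=\eta+\sigma\max\left\{0,\ \ip x{f-d}-\frac{\varrho a}4\right\},\qquad\A_0x:=Bx+\psi(x)(f-d).
\]
As $\psi(x)$ is a nondecreasing continuous function of $\ip x{f-d}$, the map $\A_0$ is monotone and continuous.

By \eqref{chi}, \eqref{early} and \eqref{late}, we have $\psi(\hat x_k)=\eta$ except possibly in two cases. The first is $k<n_0$, where $\psi(\hat x_k)\le\eta+\sigma$. The second is $k\ge n_1$ with $t_{n_2}-t_k<64/(\varrho\Omega)$, where $\psi(\hat x_k)\le\eta+2\sigma a$. Since $\sigma=o(a)$ and $\sigma/\Omega=2/m$,
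\begin{equation}\label{perturb}
\sum_{k<n_2}c_k\psi(\hat x_k)\le\sigma+\sigma\sum_{k<n_0}c_k+2\sigma a\,\frac{64}{\theta\varrho\Omega}=o(a).
\end{equation}
We have $\hat x_k=(I+c_k\A_0)^{-1}\big(\hat z_k+c_k\psi(\hat x_k)(f-d)\big)$. So both $\norm{x_k-\hat x_k}$ and $\norm{z_{k+1}-\hat z_{k+1}}$ are at most $\norm{z_k-\hat z_k}+\sqrt2\,c_k\psi(\hat x_k)$. By \eqref{perturb}, all these differences are $o(a)$.

We can now check Definition~\ref{seed}, with $v^\circ:=Bx_k$ and $\psi:=\psi(x_k)>0$. By \eqref{late}, $\norm{z_{n_2}-af}\le a/4$. We have $\norm{x_k}\le2m^{-6}$, and so $\norm{Bx_k}\le2\sqrt\lambda\,m^{-6}\le\sigma/m^3$. The vector $Bx_k$ is orthogonal to $x_k$ and to $d$. Finally, $\ip{x_k}d=\ip{x_k-\hat x_k}d\le\varrho a/4$, which gives $\psi(x_k)\ge\sigma(\ip{x_k}f-\varrho a/2)$.
\end{proof}

\subsection{Putting the estimates together}

\begin{proof}[Proof of Theorem~\ref{main1}]
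By Remark~\ref{scaling} we may assume that $c_*=1$. We first check that $\norm{z_n-p}\le D$ for all $n$. By \eqref{bounded},
\[
\norm{z_n-p}\le\max\{\norm{u-p},\norm{z_0-p}\}+\sum_{i<n}\norm{e_i}.
\]
This suffices under $(Q_{3a})$. Under $(Q_{3b})$ it suffices for $n\le E(0)$. For $n\ge E(0)$ we then have $\norm{e_n}\le\lambda_n$, and \eqref{bounded} preserves the bound because $\norm{u-p}+1\le D$.

Let $n\ge\Delta(k)$, $N:=N(k)$ and $y:=T_{n-1}\cdots T_{n-N}(z_{n-N})$. Apply Proposition~\ref{upper}, scaled by $D$, with $L=\ln(5D(k+1))$. Together with \eqref{resK}, it gives
\[
\norm{J(y)-y}\le\sqrt2\,K_1(y)\le\frac{\sqrt2}{5(k+1)}\le\frac1{3(k+1)}.
\]
For $n-N\le i<n$ we have $\lambda_i\le1/(6D(k+1)N)$ and $i>E(3k+2)$. Hence the sum of the $2D\lambda_i$ over this range is at most $1/(3(k+1))$. The same holds for the sum of the $\norm{e_i}$, directly under $(Q_{3a})$, and because $\norm{e_i}\le\lambda_i$ under $(Q_{3b})$. The result follows from Lemma~\ref{window}.
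\end{proof}

\begin{proof}[Proof of Theorem~\ref{main2}]
Let $\lambda,m,a,\sigma$ be as in \eqref{params}. For large $n$ they satisfy the hypotheses of Proposition~\ref{cascade}. Let $N_1\le m^2$ be the number given there, which does not depend on the seed, and put $n_2:=n-N_1$. Lemma~\ref{pump} provides $u$, the step sizes up to $c_{n_2-1}$ and a seed. Proposition~\ref{cascade} then provides a space $H$ of dimension at most $3m+1$, an operator $\A$ with a zero $p$, and the last $N_1$ step sizes. We have $\norm{u-p}\le m$.

Since $\A\supseteq G_0$, it follows from \eqref{resolvent} that \eqref{mPPA} produces the same points $z_0,\dots,z_{n_2}$ for $\A$ as for $\A_0$. For the last $N_1$ steps we use Lemma~\ref{window}, with $D=m$ and $\lambda_i\le2\lambda$. This gives
\[
\norm{J(z_n)-z_n}\ge\frac{\varrho^2}{32m^{11}}\exp\left(-\sqrt{2\beta\ln(1/\sigma)}\right)-4m^3\lambda.
\]
Here $2\ln(1/\sigma)=\alpha\ln(n+2)+4\ln m$, so the square root is $\sqrt{\alpha\beta\ln n}+o(1)$. The term $4m^3\lambda$ is polynomially small in $n$, and hence negligible. We finally scale the example by $1/m$, so that $\norm{u-p}\le1$. Since $m^{12}=O(\ln^{24}n)$, the stated bound holds for all large $n$.
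\end{proof}

\section{Final remarks}\label{final}

The slow rate needs both relaxation and unbounded step sizes. Proposition~\ref{boundedcase} applies to the Halpern-type algorithm ($\gamma_n\equiv0$) with arbitrary $c_n\ge1$, and to \eqref{mPPA} with bounded step sizes. For $\lambda_n=(n+2)^{-\alpha}$ and $e_n\equiv0$, the choice $N=\lceil n^\alpha/2\rceil$ gives $\norm{J(z_n)-z_n}=O(n^{-\alpha/2})$ in both cases. Thus the additional parameter $\gamma_n$, which does not affect the conclusion of Theorem~\ref{WC}, changes the worst-case complexity from polynomial to quasi-polynomial.

By \eqref{resK} we have $\norm{J_c(z)-z}\le(1+c)\norm{J_1(z)-z}$. So Theorem~\ref{main1} yields a rate for every fixed resolvent, and also for $\norm{J_{c_n}(z_n)-z_n}$ when $(c_n)$ is bounded. Dinis and Pinto \cite{DP} bound the metastability of the latter residual for unbounded $(c_n)$ as well, and that statement cannot be upgraded to a uniform rate. To see this, take the parameters \eqref{standard}, $c_k=3^k$, $H=\R$, $u=1$ and $\A=3^{-n}\partial|\cdot|$. Then $1\ge z_n\ge1-3^{-n}\sum_{k<n}3^k\ge1/2$, while $J_{c_n}(z_n)=0$.

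The restriction $\theta_n\le1$, which is automatic in \eqref{mPPA}, is needed for \eqref{RPPA}. Let $\theta_k\equiv t\in(1,2)$, and let $\A$ be the sum of the constant $1/(4n)$ and the normal cone of $[0,\infty)\subset\R$. Start at $y_0=1$, and take $c_k=1$ for $k<n$ and $c_n=4n$. Then $y_n\ge1/2$ and $y_{n+1}=(1-t)y_n$, so that $|J_1(y_{n+1})-y_{n+1}|\ge(t-1)/2$. With arbitrary step sizes $c_n\ge1$ and a constant relaxation $t\in(0,2)$ there are therefore three regimes. The worst-case residual is $\exp(-\sqrt{-\ln(1-t)\ln n})$ up to powers of $\ln n$ if $t<1$, it has order $n^{-1/2}$ if $t=1$, and it does not tend to zero if $t>1$.

We have not determined the power of $\ln n$ in Corollary~\ref{corworst}. The dimension of our examples grows like $\ln^2n$, and we do not know whether a polynomial rate holds in each fixed dimension.

\end{document}
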